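# Lower Bounds for Event-Triggered Distributed Nonconvex Optimization in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks how far event triggering can reduce the communication needed to minimize an average of $L_f$-smooth nonconvex costs when the dimension $p$ is fixed. The agents may compute without limit, randomize, and use any triggering law, but an event and its time stamp carry at most $b$ bits. Let $\Delta$ bound the initial optimality gap and let $K=L_f\Delta/\epsilon^2$. For every fixed $p\ge10^4$ and every $K$ above a constant multiple of $b^{1500/p}$, we prove that finding an $\epsilon$-stationary point takes $\Omega(Kb^{-1500/p})$ events in the worst case. On a fixed network, a periodic algorithm with $B$-bit messages uses $O(1+KB^{-1/p})$ events. For two agents in these dimensions, the communication complexity is $\Theta(K)$ bits. Under the Polyak–Łojasiewicz condition, the same bounds hold for halving the optimality gap, with the condition number in place of $K$.**

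***Index Terms*—Communication complexity, distributed nonconvex optimization, event-triggered communication, lower bounds, Polyak–Łojasiewicz (P–Ł) condition.**

## I. Introduction

In an event-triggered network, each agent computes continuously and broadcasts only when a local test calls for it. This can outperform periodic sampling in control [1], and it has been adopted in distributed optimization for convex [2] and nonconvex costs [3], [4]. Xu et al. [5] gave a continuous-time event-triggered algorithm for smooth nonconvex costs. They excluded Zeno behavior, proved that the gradient and the consensus error vanish, and obtained exponential convergence under the Polyak–Łojasiewicz (P–Ł) condition. Their aim was to save communication, but their theorems do not count the events. This leaves open how few events any algorithm could use.

The classical lower bounds do not settle the question, for two reasons. First, the bounds for networks [6], [7], [8] restrict how the agents access their costs and form their iterates. A continuous-time agent evaluates infinitely many gradients between events, and it can also signal through timing and silence. Second, these bounds, like the oracle bound in [9], let the dimension grow with the accuracy. In [5], the dimension is fixed while the error tends to zero. The distinction matters: for convex costs on a cube of fixed dimension, a number of bits polylogarithmic in the accuracy suffices [10].

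We remove both restrictions at once. Write $K=L_f\Delta/\epsilon^2$, where $L_f$ is the smoothness constant, $\Delta$ bounds the initial gap, and $\epsilon$ is the target gradient norm. For every fixed dimension $p\ge10^4$ and all sufficiently large $K$, our contributions are the following.

1) Every protocol whose events carry at most $b$ bits, timing included, needs $\Omega(Kb^{-1500/p})$ events. A periodic algorithm with $B$-bit messages needs $O(1+KB^{-1/p})$ events on a fixed network. For two agents, the optimal number of bits is $\Theta(K)$, with no logarithmic gap.
2) The same bounds hold for halving the optimality gap under the P–Ł condition, with the condition number $\kappa$ in place of $K$. Strong convexity allows this task to be done in $O(\log\kappa)$ gradient exchanges, so the weaker assumption has an exponential price.

The oracle complexity of stationary points in fixed dimension was studied in [11], [12], [13], and recent work shows that gradient descent is optimal from dimension seven on [14], [15]. Those results do not bound communication, because an agent who knows its whole cost needs no queries. Polynomial communication bounds are known for local search on grids [16] and for potential games [17]. To our knowledge, no earlier work gives the optimal order $\epsilon^{-2}$ for unrestricted protocols in any fixed dimension.

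The proof draws on several earlier ideas. Recursively hidden rooms appear in the oracle bound of [15]. We also use pointer chasing [18], the hard distribution for set disjointness from [19], and auxiliary variables that imitate the players' inputs [17]. The cost of signaling by timing was studied in [20]. The new ingredients are a nested communication problem whose short stages use only short addresses, and a way to write all its levels into a fixed number of coordinates.

Section II describes the model, Section III states the results, Section IV works out an example, and Section V concludes. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $(t)_+=\max\{t,0\}$, and TV is total variation distance. The symbols $C$, $C_p$, and $c_p$ denote positive constants that depend only on $p$. Constants in asymptotic notation may also depend on $p$.

## II. Problem Formulation and Motivation

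There are $n\ge2$ agents on an undirected graph $\mathcal G$. Agent $i$ alone knows $f_i:\mathbb R^p\to\mathbb R$, and the common problem is

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

*Assumption 1:* $\mathcal G$ is connected.

*Assumption 2:* Every $f_i$ is twice continuously differentiable with an $L_f$-Lipschitz gradient. The function $f$ attains its minimum $f^\star$, and $f(0)-f^\star\le\Delta$.

*Definition 1:* A *protocol* runs for $N$ clock ticks. At each tick, each agent either stays silent or broadcasts a word of at most $B$ bits to its neighbors. A broadcast is an *event*. After the last tick, agent $i$ outputs a point $x_i$. An agent's actions and output may depend arbitrarily on its entire cost, the graph, the problem parameters, a shared random seed, and the words, senders, and times of all broadcasts it has heard at earlier ticks.

An event is described by

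$$b=B+1+\lceil\log_2(nN)\rceil\tag{2}$$

bits. Let $D\ge1$ be the largest graph distance between two sets that each contain at least $n/3$ agents.

*Remark 1:* Any local dynamics may run between ticks. The model therefore includes static, dynamic, stochastic, and self-triggered schemes, and any implementation of the algorithm in [5] with finite words and a finite clock resolution. Some limit on precision is necessary, since one exact real number or time stamp can encode an entire cost function.

## III. Main Results

We begin with a periodic algorithm that serves as the benchmark. Let $\delta=\epsilon/(3\sqrt p\,L_f)$. For $x\in\delta\mathbb Z^p$, let $q_i(x)$ be a nearest integer vector to $\nabla f_i(x)/(L_f\delta)$, and let $q=\sum_iq_i$. Starting from $x=0$, stop if $\|q(x)\|_\infty\le2n$. Otherwise, choose a coordinate $l$ with $|[q(x)]_l|>2n$ and set

$$[x]_l\leftarrow[x]_l-\delta\operatorname{sign}[q(x)]_l.\tag{3}$$

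Fix an integer $R\ge1$ and a rooted spanning tree. In each period, the agents add up along the tree the increments of the $q_i$ on all lattice edges in the cube of radius $R\delta$ around $x$. The root then performs up to $R$ steps of (3) and sends back the displacement.

*Proposition 1:* Let Assumptions 1 and 2 hold, $p\ge1$, and $K\ge1$. If $B\ge C_pR^p\log_2(2n)$, this algorithm gives all agents a common point with $\|\nabla f(x)\|\le\epsilon$ within $C_pn(1+K/R)$ events and ticks.

*Proof:* See Appendix F. ■

Our first theorem limits what any triggering law can gain over this benchmark.

*Theorem 1:* Let Assumption 1 hold, $p\ge10^4$, and $K\ge C_pb^{1500/p}$. Suppose that, for all costs satisfying Assumption 2, a protocol achieves $\max_i\|\nabla f(x_i)\|\le\epsilon$ with probability at least $3/4$. Then, for some such costs, its expected number of events is at least

$$c_p\,D\,K\,b^{-1500/p}.\tag{4}$$

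*Proof:* See Appendix E. ■

The difficulty persists when every stationary point is a global minimizer.

*Assumption 3:* For some $\nu>0$, the inequality $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^\star)$ holds on $\mathbb R^p$. We write $\kappa=L_f/\nu$.

*Theorem 2:* Let Assumption 1 hold, $p\ge10^4$, and $\kappa\ge C_pb^{1500/p}$. Suppose that, for all costs satisfying Assumptions 2 and 3, a protocol achieves $\max_if(x_i)-f^\star\le\Delta/2$ with probability at least $3/4$. Then, for some such costs, its expected number of events is at least

$$c_p\,D\,\kappa\,b^{-1500/p}.\tag{5}$$

These costs can be taken infinitely differentiable, with $f$ having a unique minimizer.

*Proof:* See Appendix E. ■

*Corollary 1:* Fix $p\ge10^4$ and consider two agents in the standard model of randomized communication complexity. For $K\ge C_p$, the task in Theorem 1 has complexity $\Theta(K)$ bits. For $\kappa\ge C_p$, the task in Theorem 2 has complexity $\Theta(\kappa)$ bits.

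*Proof:* See Appendix E. ■

*Remark 2:* If $f$ is $\nu$-strongly convex, its minimizer lies within $\sqrt{2\Delta/\nu}$ of the origin, and the ellipsoid method reaches a gap of $\Delta/2$ in $O(\log(2\kappa))$ iterations. Theorem 2 rules out any analog under the P–Ł condition. It also limits exponential convergence. Under its hypotheses, a guarantee of a gap $\vartheta\Delta$ within $E\ln(A/\vartheta)$ events, applied at $\vartheta=1/2$, forces $E\ge c_pD\kappa b^{-1500/p}/\ln(2A)$ for any $A\ge1$.

*Remark 3:* The constants $10^4$ and $1500$ are not optimized, and we prove no lower bound in small dimensions. The dependence on $n$ matches Proposition 1 only when $D$ is of order $n$. Theorem 2 concerns one halving of the gap. We do not prove an additional logarithmic factor for higher accuracy.

## IV. Example

Consider a path of $n\le K$ agents, so that $D\ge(n-1)/3$. Fix $p\ge10^4$, let $K$ be large, and let $N$ be polynomial in $K$ and large enough for Proposition 1.

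With words of $C_p\log_2(2K)$ bits, the periodic algorithm uses $O(nK)$ events. Every protocol needs $\Omega(nK/(\log K)^{0.15})$ events, however its triggers are designed.

With words of $K$ bits, an agent can transmit a detailed model of its cost at every event. Even then, the optimal number of events is $\Omega(nK^{1-1500/p})$, and it is $O(nK^{1-1/p}(\log 2n)^{1/p})$. Longer messages therefore help, but only through a power of order $1/p$.

## V. Conclusion

In every fixed dimension $p\ge10^4$, we bounded the number of events that any finite-precision protocol needs for smooth nonconvex optimization, with or without the P–Ł condition. For two agents, a periodic descent method uses the optimal number of bits up to a constant factor. The exact exponent of the message length, and the complexity in dimensions two and three, are left open.

## Appendix

The lower bound has three parts. We build a two-player problem, called a lock, that takes many rounds to solve (Appendix B). We turn it into a P–Ł function whose low points reveal the solution (Appendix C). We then split this function into two private costs by adding a fixed number of variables (Appendix D).

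### A. Proof Preparation

**1) Scales.** Let $d=\lfloor(p-1)/50\rfloor$, so that $d\ge199$ and $d\ge p/51$. Put

$$g_0=\Gamma b^{22/d},\qquad g_{j+1}=g_j^{1.1},\qquad\omega_j=10\sqrt{g_{j+4}}.$$

Here $\Gamma$ is large and depends only on $p$. All comparisons below between different powers of the $g_j$, and all bounds on sums of their negative powers, hold by this choice. Note that $g_{j-1}^{0.8}\le\omega_j\le g_{j-1}^{0.81}$ for $j\ge1$.

The sets of *addresses* are $\mathcal A_0=\{0\}$ and $\mathcal A_j=\{a\in g_j\mathbb Z^d:\|a\|\le g_{j+1}/100\}$. For $j\ge1$, their sizes $M_j$ satisfy

$$b\,g_j^8\le g_j^{d/11}\le M_j\le g_j^{d/10}.\tag{6}$$

Set $\ell_0=g_3\le Cb^{1500/p}$ and $T_0=1$. For $1\le j\le J$, set

$$\ell_j=m_j(\ell_{j-1}+3g_{j+1})+3g_{j+1},\qquad T_j=m_jT_{j-1}.$$

For $j<J$, $m_j$ is the least integer for which $\ell_j\ge g_{j+3}$. At level $J$, it may be any positive integer up to that value. Since $\ell_j\le m_j\ell_{j-1}(1+6g_{j+1}/g_{j+2})$, we have

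$$g_{j+2}\le\ell_j\le2g_{j+3},\qquad m_j\le2g_j^{0.121},\qquad\frac{\ell_j}{2\ell_0}\le T_j\le g_j^{1.331}.\tag{7}$$

Successive choices of $(J,m_J)$ at most double $\ell_J$. Hence, for every $\ell\ge2\ell_0$, some choice gives $\ell/2\le\ell_J\le\ell$.

**2) Locks.** To *share* an element of a finite set, identify the set with a cyclic group and give the two players uniform elements whose sum is that element. A *lock* for a secret $z$ consists of tables, and each table entry has one part for each player. A part may be blank, written $\bot$.

A level-0 lock has one table with the single address $0$. This entry holds shares of $z$, and the *exit* of the lock is $0$.

A level-$j$ lock has $m_j+1$ tables indexed by $\mathcal A_j$. Let $a_1=0$, and draw $a_2,\dots,a_{m_j+1}$ independently and uniformly from $\mathcal A_j$. The *true entry* of table $k$ is at address $a_k$ and holds two items:

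- a fresh level-$(j-1)$ lock for $a_{k+1}$, with exit $e_k$, if $k\le m_j$, or shares of $z$ if $k=m_j+1$;
- fresh shares of the *back pointer* $(a_{k-1},e_{k-1})$, where $(a_0,e_0)=(0,0)$.

The exit of the lock is $a_{m_j+1}$.

Let $\mu_k^i$ be the law of player $i$'s part of the true entry. Every other entry is an independent *decoy*, drawn as follows. An *owner* $i\in\{1,2\}$ is chosen uniformly. The owner's part has law $\frac12\delta_\bot+\frac12\mu_k^i$, and the other part is blank.

By induction, the law of one player's part of a lock does not depend on the secret. Likewise, $\mu_k^i$ is unchanged by conditioning on earlier tables. In each table, only the true entry has two nonblank parts.

**3) Rooms and the path.** Write points of $\mathbb R^{1+2d}$ as $(s,y)$, with $y=(y',y'')\in\mathbb R^d\times\mathbb R^d$, and let $\mathbf e=(1,0)$. A level-$j$ *room* with apex $(s_0,c)$ is the convex set

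$$\{(s,y):s\le s_0+\ell_j,\ \|y-c\|\le r(s)\},\qquad r(s)=\tfrac14\min\{s-s_0,g_{j+1}\}.$$

For $j\ge1$, divide its $s$-range into consecutive intervals. First comes an initial interval of length $2g_{j+1}$. Then, for each $k=1,\dots,m_j$, come $I_{k,0}$ of length $\ell_{j-1}$ and $I_{k,1},I_{k,2},I_{k,3}$ of length $g_{j+1}$ each. A final interval has length $g_{j+1}$. For each $k\le m_j$ and $a\in\mathcal A_j$, the room has a *child* $(k,a)$. This is the level-$(j-1)$ room over $I_{k,0}$ with axis $c+(a,0)$.

The *top room* has level $J$ and apex $(2g_{J+2},0)$. Let $S_0=2g_{J+2}+\ell_J$, and prolong the final interval of this room so that it ends at $S=4S_0\le12\ell_J$. Its parent is an *outer room*, which has the level-$(J+1)$ shape, has its apex at the origin, and ends at $S+g_{J+2}$.

Distinct level-$j$ rooms are at least $g_{j+1}/2$ apart. The parent of a level-$j$ room contains its $(g_{j+2}/10)$-neighborhood.

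An outcome of a level-$J$ lock determines a path $(s,\gamma(s))$, $0\le s\le S$, and a family of *true rooms*. The outer and top rooms are true, and the top room carries the whole lock. The path follows the axis up to the top room, on each initial interval, and through each true level-0 room.

In a true room of level $j\ge1$, the child $(k,a_k)$ is true and carries the lock in the true entry of table $k$. The path crosses this child and leaves it at $(a_k+e_k,0)$, relative to $c$. On $I_{k,1},I_{k,2},I_{k,3}$, it then moves linearly through

$$(a_k+e_k,0)\to(a_k+e_k,a_{k+1})\to(a_{k+1},a_{k+1})\to(a_{k+1},0).$$

On the final interval, $\gamma$ is constant. Extend $\gamma$ by constants outside $[0,S]$. Then $\gamma$ is $(1/30)$-Lipschitz, and $\|\gamma(s)-c\|\le r(s)/4$ throughout each true room.

**4) The global function.** A *piece* is a point $w=(s_w,y_w)$ together with a height $h$. Every path point is a piece of height $0$. Every point of a true room with apex $(s_0,c)$ is also a piece of height $4+2(s_w-s_0)$. The pieces form a compact set. Following Lasry and Lions [21], define

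$$V(x)=\min_{(w,h)}\{h+\|x-w\|^2\},\qquad H(x)=\max_{\hat x}\{V(\hat x)-2\|\hat x-x\|^2\},$$

and let $G(x)=H(x)-\langle\mathbf e,x\rangle$.

The function $\|\cdot\|^2-V$ is convex. The maximizer $\hat x$ is therefore a proximal map evaluated at $2x$, and $\nabla H(x)=4(\hat x-x)$ is 4-Lipschitz.

Call a piece *active* at $x$ if it attains $V(\hat x)$. Optimality of $\hat x$ gives a probability law on the active pieces whose mean $\bar w$ satisfies $\hat x=2x-\bar w$. Consequently,

$$\nabla H(x)=2\,\mathbb E(\hat x-w)=4(x-\bar w),\qquad H(x)\ge\mathbb Eh+2\|x-\bar w\|^2\ge0.\tag{8}$$

For every piece, active or not,

$$H(x)\le h+2\|x-w\|^2.\tag{9}$$

If an active piece $w$ lies in a true level-$j$ room, where $j\le J$, then

$$\|x-w\|\le\tfrac32\omega_j.\tag{10}$$

Indeed, the parent room supplies pieces of height at most $\omega_j^2$ throughout the ball of radius $2\omega_j$ around $w$. If $\hat x$ were outside this ball, moving $w$ toward $\hat x$ by $2\omega_j$ would give a strictly better piece. Thus $V(\hat x)\le\omega_j^2$, and all active pieces are within $\omega_j$ of $\hat x$. Since $x=(\hat x+\bar w)/2$, (10) follows.

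### B. Opening a Lock Takes Many Rounds

In each *round* of a two-player protocol, both players simultaneously send $b$ bits. Public and private coins are allowed. Before any round, a player may raise an *alarm*, which the other player does not see. In a $T_j$-round protocol, let $\tau$ be the number of rounds completed before the first alarm, with $\tau=T_j$ if there is none. Subscripts $z,z'$ indicate the secret.

*Lemma 1:* For every such protocol on a level-$j$ lock and all secrets $z,z'$,

$$\mathbb E_z\tau\ge E_j-2T_j\,\mathbb P_{z'}(\tau<T_j),\tag{11}$$

where $E_j=T_j\big(1-152\sum_{l=1}^jg_l^{-0.2}\big)\ge0.99\,T_j$.

*Proof:* Each player's input has a law that does not depend on the secret. A union bound over the players gives, at every level,

$$\mathbb P_z(\tau=0)\le2\,\mathbb P_{z'}(\tau=0).\tag{12}$$

This proves the case $j=0$. For the induction step, abbreviate $T=T_j$, $T'=T_{j-1}$, and $m=m_j$, and put

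$$\theta=\sqrt3\,(bT/M_j)^{1/4},\qquad\eta=T\theta.$$

By (6) and (7), $m\eta\le4g_j^{-0.2}$. Since (11) is preserved by averaging over coins, we may assume that the protocol is deterministic. Let $\pi_t$ be its transcript after $t$ rounds. Let $\mathbb P^k$ be the input law in which tables $1,\dots,k$ are as in the lock and all entries of later tables are decoys.

*1) When an entry first affects the transcript.* Fix a table $k$ and an address $a$. Condition on the contents $W$ of all earlier tables. Let every entry of the tables $k,\dots,m+1$ other than $(k,a)$ be a decoy, and condition on the owners $O$ of these decoys.

If entry $(k,a)$ has parts $(u,v)$, a transcript $\pi$ has probability $\phi_\pi(u)\psi_\pi(v)$. Here $\phi_\pi(u)$ is the probability, over player 1's decoy parts, that player 1 behaves as in $\pi$. It depends on $W$ only through player 1's parts. The factor $\psi$ is symmetric. Let $\mathbb Q$ be the transcript law for $(u,v)=(\bot,\bot)$, and define

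$$Z^1(\pi)=\mathbb E_{u\sim\mu_k^1}\Big(1-\frac{\phi_\pi(u)}{\phi_\pi(\bot)}\Big)_+.$$

Call the entry *hot for player 1* at $\pi_t$ if $\phi_{\pi_t}(\bot)=0$ or

$$\mathbb E_{\mathbb Q}\big[Z^1(\pi_{t+1})\mid\pi_t\big]>\theta.$$

This expectation is computed from $\phi$ alone, because player 2's simultaneous message does not affect $\phi_{\pi_{t+1}}$. Define $Z^2$ and hotness for player 2 symmetrically. Let $\sigma_k(a)$ be the first $t<T$ at which the entry is hot for either player, or $T$ if there is no such time.

We need two facts.

(F1) Let $\sigma\le\sigma_k(a)$ be a stopping time of the transcript. Draw $(u,v)$ from any law whose $i$th marginal is a mixture of $\delta_\bot$ and $\mu_k^i$. Then the law of $(u,v,\pi_\sigma)$ is within $2\eta$ in TV of the law in which $\pi_\sigma$ is drawn independently from $\mathbb Q$.

To see this, use $(1-\alpha\beta)_+\le(1-\alpha)_++(1-\beta)_+$ for $\alpha,\beta\ge0$. It bounds the distance by $\mathbb E_{\mathbb Q}(Z^1+Z^2)(\pi_\sigma)$. Moreover, $Z^i(\pi_0)=0$, so

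$$\mathbb E_{\mathbb Q}Z^i(\pi_\sigma)\le\sum_{t<T}\mathbb E_{\mathbb Q}\big[\mathbf 1_{\{\sigma>t\}}Z^i(\pi_{t+1})\big]\le T\theta.$$

(F2) Under $\mathbb P^{k-1}$, if $a$ is uniform and independent of everything else, then $\sigma_k(a)<T$ with probability at most $4\eta$.

Given $W$ and all owners, the entries of table $k$ are independent. Their mutual informations with $\pi_T$ therefore sum to at most $2bT$. For a uniform entry conditioned to have owner 1, the information is at most $4bT/M_j$. Pinsker's inequality and the triangle inequality now give, on average over $a,W,O$ and for each $t\le T$,

$$\mathbb E_{\mathbb Q}Z^1(\pi_t)=\mathbb E_{u\sim\mu_k^1}\mathrm{TV}\big(\pi_t^{u,\bot},\pi_t^{\bot,\bot}\big)\le2\sqrt{2bT/M_j}\le\theta^2.$$

The superscripts specify entry $(k,a)$. The same bound holds for $Z^2$. By Markov's inequality, the average $\mathbb Q$-probability of $\sigma_k(a)<T$ is at most $2T\theta$. Replacing the blank entry by a decoy adds at most $2\eta$, by (F1). This proves (F2).

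*2) Each table adds a delay.* Set

$$\tau_k=\min\{\sigma_k(a_k),(k-1)T'\}.$$

Let $t_k$ be its expectation under $\mathbb Q$ for entry $(k,a_k)$, averaged over $W,O$. Thus $t_1=0$.

For $k\le m$ and a candidate address $a'\in\mathcal A_j$, consider the following protocol on a level-$(j-1)$ lock.

- The players publicly draw $W$, $O$, the back-pointer shares of table $k$, and a transcript $\pi_{\tau_k}$ from $\mathbb Q$.
- They insert their given lock in entry $(k,a_k)$.
- Each privately draws its remaining decoy parts, conditioned on behaving as in $\pi_{\tau_k}$. If this is impossible, it draws them arbitrarily.
- They continue the original protocol for $T'$ rounds. A player raises an alarm once entry $(k+1,a')$ is, or has been, hot for that player.

Each player has the data needed for the last test. If the given lock has a uniform secret, (F1) and the product form of the transcript probabilities show that the whole simulated record is within $2\eta$ in TV of a run under $\mathbb P^k$.

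Take $a'$ uniform. If the secret is uniform and independent of $a'$, an alarm has probability at most $6\eta$, by (F2). Now let the secret equal $a'$, and let $\tau'$ be the alarm time of this new protocol. The induction hypothesis and (12) give

$$\mathbb E\tau'\ge E_{j-1}-12\eta T,\qquad\mathbb P(\tau'=0)\le12\eta.$$

In a run under $\mathbb P^k$, we have $\tau_{k+1}\ge(\tau_k+\tau')\mathbf 1_{\{\tau'>0\}}$. Passing from the simulation to $\mathbb P^k$ changes the expectation of the right side by at most $2\eta T$. By (F1), $t_{k+1}$ is within $2\eta T$ of the expectation of $\tau_{k+1}$ under $\mathbb P^k$. Hence

$$t_{k+1}\ge t_k+E_{j-1}-28\eta T.\tag{13}$$

*3) The last table.* Let $\mathcal E_i$ be the event that player $i$ raises an alarm of the original protocol after fewer than $\tau_{m+1}$ rounds. Apply (F1) to the true entry of the last table.

Given $(W,O,u,v,\pi_{\tau_{m+1}})$, the probability of $\mathcal E_1$ does not depend on $v$. Under the independent law in (F1), the distribution of $(W,O,u,\pi_{\tau_{m+1}})$ does not depend on the secret. The same reasoning applies to player 2, so

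$$\mathbb P_z(\mathcal E_i)\le\mathbb P_{z'}(\mathcal E_i)+4\eta\le\mathbb P_{z'}(\tau<T)+4\eta.$$

Outside $\mathcal E_1\cup\mathcal E_2$, we have $\tau\ge\tau_{m+1}$. Also, $\mathbb E_z\tau_{m+1}\ge t_{m+1}-2\eta T$. Summing (13) yields

$$\mathbb E_z\tau\ge mE_{j-1}-38m\eta T-2T\,\mathbb P_{z'}(\tau<T),$$

which implies (11). ■

*Lemma 2:* Let $T_J\ge20$, and let the secret of a level-$J$ lock be uniform on 16 values. If both players output the exit after $Q$ rounds with probability at least $1/2$, then $Q\ge T_J/2$.

*Proof:* We may assume $Q+4<T_J$. In four more rounds, player 2 sends its share of the secret from the address it output, treating a blank as zero. Player 1 adds its own share and raises an alarm if the result is a given value $z$. Averaging (11) over independent uniform $z,z'$ gives

$$\tfrac12(Q+4)+\tfrac12T_J\ge(0.99-\tfrac18)T_J.$$

Thus $Q+4\ge0.73\,T_J$. ■

### C. Properties of the Global Function

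Let $w^\star=(S,\gamma(S))$ be the endpoint of the path, and let $x^\star=w^\star+\mathbf e/4$.

*Lemma 3:* The function $G$ is coercive, $G(0)=0$, and its minimum is $G^\star=-S-1/8$. Moreover:

1) if $\|\nabla G(x)\|<1/3$, then $G(x)=G^\star+2\|x-x^\star\|^2$;
2) $G-G^\star\le50S\|\nabla G\|^2$ everywhere;
3) if $G(x)\le-S_0-1$, the address in $\mathcal A_J$ nearest to the $y'$-component of $x$ is the exit.

*Proof:* Coercivity follows from $H\ge V$, and $G(0)=0$ follows from (8) and (9).

1) Write $\hat x=(s,y)$. For an active piece, write $\zeta=(\zeta_s,\zeta_y)=\hat x-w$, so that $\nabla G=2\mathbb E\zeta-\mathbf e$. If $s\le0$, every $\zeta_s$ is nonpositive and $\|\nabla G\|\ge1$. Assume therefore that $s>0$. Let $v$ be the unit vector along $y-\gamma(s)$, or zero if that vector vanishes. Put $X=(1,v)$.

*Path pieces.* An active path piece is a nearest point of the path to $\hat x$. Hence $\zeta_s\ge-\|\zeta_y\|/30$, and $\zeta_s\le\|\zeta_y\|/30$ unless $w=w^\star$. Since $\gamma$ is constant beyond $S$, in all cases

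$$\|\zeta_y-(y-\gamma(s))\|\le\|\zeta_y\|/900,\qquad\langle\zeta_y,v\rangle\ge\|\zeta_y\|/2.\tag{14}$$

In particular, $\langle\zeta,X\rangle\ge0.4\|\zeta\|$.

*Room pieces.* An active room piece is not the apex of its room, because the path supplies a lower piece there. Optimality places $\zeta-\mathbf e$ in the normal cone of the room at $w$. Thus $\zeta_s\ge1-\|\zeta_y\|/4$. If $\zeta_y\ne0$, then $\zeta_y$ points along $y-c$, and $\|y-c\|=r(s_w)+\|\zeta_y\|$.

If $\zeta_s>10\|\zeta_y\|$, then $\zeta_s\ge40/41$ and $\langle\zeta,X\rangle\ge0.9\zeta_s$. Otherwise, $|\zeta_s|\le10\|\zeta_y\|$, and

$$\|\gamma(s)-c\|\le r(s_w)/4+\|\zeta_y\|/3\le\|y-c\|/2.$$

This gives $\langle\zeta_y,v\rangle\ge\|\zeta_y\|/2$. In both cases, $\langle\zeta,X\rangle\ge3/4$.

Suppose that some room piece is active. Then $V(\hat x)\ge4$, so every active path piece has $\|\zeta\|\ge2$. All active pieces then satisfy $\langle\zeta,X\rangle\ge3/4$, and $\|\nabla G\|\ge1/(2\sqrt2)>1/3$.

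Consequently, if $\|\nabla G\|<1/3$, only path pieces are active. By (14), $\mathbb E\|\zeta_y\|<1/3$, and then $\|\zeta_y\|<1$ for every active piece. Also $\mathbb E\zeta_s>1/3$, so some active piece has $\zeta_s>1/3$. It must be $w^\star$, whence $s>S+1/3$. Every active piece now has $\zeta_s>1/3$ and so equals $w^\star$. Thus $H(x)=2\|x-w^\star\|^2$. Applying this at a minimizer gives the value of $G^\star$, and claim 1 follows.

2) Where $\|\nabla G\|<1/3$, claim 1 gives $G-G^\star=\|\nabla G\|^2/8$. Elsewhere, $\|\nabla H\|\le4\|\nabla G\|$. The point $\bar w$ lies in the outer room, whose pieces have height at most $3S$. By (8) and (9),

$$G(x)\le3S+\|\nabla H\|^2/8+\|\nabla H\|/4,$$

and the claim follows.

3) By (8), $G(x)\ge\mathbb E(h-s_w)-1/8$. Some active piece therefore has $h-s_w<-S_0$. A room piece has $h-s_w\ge-s_0\ge-S_0$, so this piece is a path point beyond $S_0$. Its $y'$-component is the exit. By (10), its distance from $x$ is at most $3\omega_J/2<g_J/2$. ■

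### D. Splitting the Global Function

*Lemma 4:* For each outcome of the lock, there is a 1-Lipschitz map

$$\alpha=(\alpha^1,\alpha^2):\mathbb R^{1+2d}\to\mathbb R^{24d}\times\mathbb R^{24d}$$

such that $\alpha^i$ depends only on player $i$'s input. It vanishes at the origin and is constant near $x^\star$. For any second outcome, with functions $\tilde G$ and $\tilde\alpha$, let $\rho(x)=\|\alpha(x)-\tilde\alpha(x)\|$. Then

$$|G(x)-\tilde G(x)|\le24\rho(x)^2,\qquad G(x)=\tilde G(x)\ \text{ if }\rho(x)<4.\tag{15}$$

*Proof:* *1) Construction.* In every room of level $1\le j\le J$, true or not, define the following sets, called level-$j$ *lanes*. Coordinates are relative to the axis of the room. In types 1–3, the unspecified component has norm at most $g_{j+1}/50$. Each player has a *tag* for each lane.

| Type | Lane, for $a\in\mathcal A_j$ and $e\in\mathcal A_{j-1}$ | Tag |
|---|---|---|
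| 0 | child $(k,a)$ | back-pointer share in entry $(k,a)$ |
| 1 | $s\in I_{k,1}$, $y'=a+e$ | share of the secret at address $e$ in the last table of the lock in entry $(k,a)$ |
| 2 | $s\in I_{k,2}$, $y''=a$ | back-pointer share in entry $(k+1,a)$ |
| 3 | $s\in I_{k,3}$, $y'=a$ | back-pointer share in entry $(k+1,a)$ |

For $k=m_j$, the type-3 lanes continue through the final interval. A player finds a tag by following the addresses of the room and its ancestors in its own input. The tag is $\bot$ if a blank is met.

In a true room, a lane is used by the path construction exactly when both its tags are nonblank. For types 1–3, these tags determine the path within the lane. For type 0, they determine the child's room pieces and the path along its initial interval, or along the whole child at level 0. Every piece is accounted for in this way or is common to all outcomes.

By (6), there are at most $g_j^{d/5}+1$ possible tags for a level-$j$ lane. The lattice $\omega_j\mathbb Z^{3d}$ has at least $g_j^{0.24d}$ points of norm at most $g_{j-1}^{0.9}$. Assign distinct points of this kind to the tags, and call them *codes*.

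Give each level-$j$ lane a weight at $x$. The weight is 1 within distance $g_{j-1}/4$ of the lane, is 0 beyond distance $g_{j-1}/2$, and is linear in the distance in between. Divide $\mathbb R^{24d}$ into eight blocks, indexed by the lane type and the parity of $j$. Let $\alpha^i(x)$ be the weighted sum of player $i$'s codes over all lanes, each placed in its block.

Lanes of the same level and type are at least $g_{j-1}$ apart, so at most one of them has positive weight at a given point. The Lipschitz constant of $\alpha$ is therefore at most $32\sum_jg_{j-1}^{-0.1}\le1$. All weights vanish at the origin. Near $x^\star$, one weight is 1 and the others are 0.

*2) Proof of (15).* Suppose, by symmetry, that $H(x)<\tilde H(x)$. Some piece $w$ active at $x$ for the first outcome must be absent from the second. Otherwise, the probability law in (8) would give

$$\tilde H(x)\le\max_u\big\{\mathbb E(h+\|u-w\|^2)-2\|u-x\|^2\big\}=H(x).$$

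Consider the lane that accounts for this piece, together with the type-0 lanes of higher levels that contain it. The two outcomes disagree on a tag of at least one of them. Let $U$ be the highest such lane, and let $j$ be its level. The level-$j$ room containing $U$ is true in both outcomes, so it supplies a piece at $w$ of height at most $\omega_j^2$ in both. By (9) and (10),

$$0\le H(x)<\tilde H(x)\le6\omega_j^2.$$

Now examine $\alpha(x)-\tilde\alpha(x)$ in the block of $U$, for a player whose tag differs.

- By (10), $U$ has weight 1 at $x$. Level $j$ contributes a vector of norm at least $\omega_j$.
- For $l\ge j+2$, the point $x$ lies in the level-$l$ lane of type 0 containing $U$. Its distance from the complement of that lane is at least $g_l/10-3\omega_j/2>g_{l-1}/2$. No other level-$l$ lane has positive weight, and the tags of this one agree. These levels contribute zero.
- Levels $l\le j-2$ contribute at most $2\sum_{l\le j-2}g_{l-1}^{0.9}\le\omega_j/2$.

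Levels $j\pm1$ use other blocks. Thus $\rho(x)\ge\omega_j/2\ge4$, which proves (15). ■

We use the following form of Whitney's extension theorem (see [22]). Suppose that a function $F$ and a vector field $Y$ on a subset of a Euclidean space satisfy

$$|F(u)-F(v)-\langle Y(v),u-v\rangle|\le A\|u-v\|^2,\qquad\|Y(u)-Y(v)\|\le A\|u-v\|\tag{16}$$

for all $u,v$ in the subset. Then $F$ extends to the whole space, with $\nabla F=Y$ on the subset and with a $CA$-Lipschitz gradient.

*Lemma 5:* For each outcome, there are $C^\infty$ functions $\Phi_1,\Phi_2$ on $\mathbb R^p$ such that $\Phi_i$ depends only on player $i$'s input. Their gradients are $C_1$-Lipschitz, where $C_1$ depends only on $p$. The sum $\Phi$ has a unique minimizer and satisfies

$$\Phi(0)-\Phi^\star\le S+1,\qquad\Phi-\Phi^\star\le C_1S\|\nabla\Phi\|^2.$$

Any point with $\Phi-\Phi^\star\le(S+1)/2$ reveals the exit by the rule in Lemma 3.

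*Proof:* *1) A common function.* Fix two outcomes and put $\varphi=G-\tilde G$. For a unit vector $v$ and $t>0$, smoothness and (15) give

$$t|\langle\nabla\varphi(x),v\rangle|\le24(\rho(x)+2t)^2+24\rho(x)^2+4t^2.$$

Taking $t=\rho(x)$, or letting $t\to0$ if $\rho(x)=0$, yields $\|\nabla\varphi(x)\|\le C\rho(x)$.

For every outcome and every $(x,\xi)$ with $\|\xi-\alpha(x)\|\le1$, prescribe

$$F(x,\xi)=G(x),\qquad Y(x,\xi)=(\nabla G(x),0).$$

If two such points, belonging to two outcomes, are at distance $t$, then $\rho(x)\le2+2t$. If $\rho(x)<4$, then $\varphi$ vanishes near $x$. Otherwise, $\rho(x)\le4t$. In both cases, $|\varphi(x)|\le Ct^2$ and $\|\nabla\varphi(x)\|\le Ct$. The prescription is therefore consistent, and smoothness of $\tilde G$ gives (16) with $A=C$.

Extend $F$ to $\mathbb R^{50d+1}$. This single function serves all outcomes. With $r=\|\xi-\alpha(x)\|$, it satisfies

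$$|F-G|\le Cr^2,\qquad\|\nabla F-(\nabla G,0)\|\le Cr.\tag{17}$$

*2) Private penalties.* We use the regularized distance of [23]. Fix a smooth probability density $\chi$ supported in the unit ball. For each scalar coordinate $\alpha_l$ of $\alpha$, set

$$A_l(x,t)=\int\alpha_l(x+tv/2)\chi(v)\,dv.$$

For $t\ne0$, we have $|\partial_tA_l|\le1/2$, $\|\nabla_xA_l\|\le1$, and $\|\nabla^2A_l\|\le C/|t|$.

Let $\varrho_l(x,\xi_l)$ be the unique solution of $\varrho_l+A_l(x,\varrho_l)=\xi_l$. It is Lipschitz, and

$$\tfrac23|\xi_l-\alpha_l(x)|\le|\varrho_l|\le2|\xi_l-\alpha_l(x)|.$$

Where $\varrho_l\ne0$, implicit differentiation gives $\partial_{\xi_l}\varrho_l\ge2/3$ and $\|\nabla^2\varrho_l\|\le C/|\varrho_l|$. Hence $\varrho_l^2$ has a $C$-Lipschitz gradient, and $|\partial_{\xi_l}\varrho_l^2|\ge\frac89|\xi_l-\alpha_l(x)|$.

Let $P_i$ be the sum of $\varrho_l^2$ over the coordinates of $\alpha^i$. Define

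$$\Phi_1=F+\Lambda P_1,\qquad\Phi_2=\Lambda P_2,$$

where $\Lambda$ is large and depends only on $p$. By (17),

$$G+r^2\le\Phi\le G+Cr^2,\qquad r\le\|\nabla_\xi\Phi\|,\qquad\|\nabla G\|\le\|\nabla\Phi\|+Cr.$$

Lemma 3 now shows that $\Phi$ is coercive with the unique minimizer $(x^\star,\alpha(x^\star))$. It also gives $\Phi(0)=0$, $\Phi^\star=G^\star$, and $\Phi-\Phi^\star\le CS\|\nabla\Phi\|^2$. Add the squared norm of the remaining $p-50d-1$ variables to $\Phi_1$, which preserves these properties.

*3) Smoothing.* Near the minimizer, $\alpha$ is constant and $F=G$, so $\Phi$ is a strongly convex quadratic there. Convolve both $\Phi_i$ with the same even mollifier. On a smaller neighborhood of the minimizer, this only adds a constant to $\Phi$. Outside that neighborhood, $\Phi-\Phi^\star$ and $\|\nabla\Phi\|$ are bounded away from zero, while the changes in values and gradients tend to zero uniformly with the mollifier's radius.

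There are finitely many outcomes. One small radius therefore preserves, for all of them, the unique minimizer and the P–Ł inequality up to a factor of two, and changes values by at most $1/4$. The initial gap is then at most $S+1$. A point with gap at most $(S+1)/2$ has $G(x)\le-2S_0+1\le-S_0-1$, so Lemma 3 applies. ■

### E. Proofs of Theorems 1 and 2 and Corollary 1

*1) Hard costs.* Put $\ell=\kappa/(72C_1^2)$, and choose $(J,m_J)$ with $\ell/2\le\ell_J\le\ell$. By (7) and the hypothesis on $\kappa$,

$$T_J\ge\max\{20,\ c_p\kappa b^{-1500/p}\}.\tag{18}$$

Draw a level-$J$ lock as in Lemma 2. Choose sets $\mathcal V_1,\mathcal V_2$ of at least $n/3$ agents each, at distance $D$. For $i\in\mathcal V_k$, let

$$f_i(x)=\frac n{|\mathcal V_k|}\,\frac{\Delta}{S+1}\,\Phi_k(x/\lambda),\qquad\lambda^2=\frac{3C_1\Delta}{L_f(S+1)}.$$

Give all other agents zero cost. By Lemma 5, Assumption 2 holds. The P–Ł constant is at least $L_f/(6C_1^2S)\ge\nu$, so Assumption 3 holds as well. Every point with gap at most $\Delta/2$ reveals the exit.

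*2) Simulation across a cut.* Suppose that a protocol as in Theorem 2 uses at most $E$ events in expectation on each of these instances. For $r=1,\dots,D$, consider the cut between the agents at distance less than $r$ from $\mathcal V_1$ and the rest. An agent is incident to at most two of these cuts. Hence, for some cut, the incident agents make at most $2E/D$ broadcasts in expectation. Call these *crossing events*. With probability at least $1/2$, the protocol succeeds and there are at most $8E/D$ crossing events.

Let two players simulate the two sides of this cut, and order the crossing events by tick and then by sender. In each round, each player reports the tick, sender, and word of its next unconfirmed crossing event, or reports that there is none. It computes this report as if the other side made no further crossing events. By (2), a report fits in $b$ bits.

The earlier report is then confirmed, and it is correct. Indeed, all crossing events at ticks before the true next one have already been confirmed, so both players compute the right broadcasts through that tick.

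After $\lfloor8E/D\rfloor$ rounds, each player finishes its simulation as if no crossing events remained. Both obtain the exit with probability at least $1/2$. Lemma 2 gives $E\ge DT_J/16$, and (18) proves Theorem 2.

*3) Theorem 1.* Apply Theorem 2 with $\nu=\epsilon^2/\Delta$, so that $\kappa=K$. Under Assumption 3, the bound $\|\nabla f(x)\|\le\epsilon$ implies $f(x)-f^\star\le\Delta/2$.

*4) Corollary 1.* A protocol that exchanges $Q$ bits can be run in $Q$ rounds with $b=1$. The lower bounds follow from Lemma 2 and (18). The upper bounds follow from Proposition 1 with $n=2$ and $R=1$, taking $\epsilon=\sqrt{\nu\Delta}$ in the P–Ł case. ■

### F. Proof of Proposition 1

Rounding gives $\|L_f\delta\,q(x)/n-\nabla f(x)\|_\infty\le L_f\delta/2$. At termination, therefore, $\|\nabla f(x)\|\le\frac52\sqrt p\,L_f\delta\le\epsilon$. Before termination, the chosen partial derivative exceeds $\frac32L_f\delta$ in absolute value, so a step lowers $f$ by at least $L_f\delta^2$. There are at most $9pK$ steps, and $\lceil9pK/R\rceil$ periods suffice.

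Along a lattice edge, each coordinate of $q_i$ changes by at most 2. An upward message thus consists of at most $p^2(2R+1)^p$ integers in $[-2n,2n]$. It fits in one word, as does the returned displacement. Each period takes at most $2n$ events and ticks.

It remains to give the root $q(0)$. Since $\|\nabla f(0)\|^2\le2L_f\Delta$, we have $\|q(0)\|_\infty\le n(3\sqrt{2pK}+1)$. The agents add the $q_i(0)$ along the tree modulo the least integer exceeding twice this bound, which determines $q(0)$. This takes $O(1+\log(2K)/B)$ words per agent, which is within the stated total. ■
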